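\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\lel}{<^{\log}}

\title{Tight Bounds for Game Derandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose a computable probabilistic agent $\p$ wins a Win/No-Halt game against a computable probabilistic environment $\q$ with probability $>2^{-s}$. Epstein showed that some deterministic agent of complexity at most about $\K(\p)+2s+\I(\langle\p,\q\rangle;\Hs)$ wins with probability $>2^{-s-1}$. We show that a $1-2^{-e}$ fraction of the winning probability is kept by an agent that tosses only $r$ coins and has complexity at most
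\[
\I(\p;\q)+\I(\q;\Hs)+e+\max\{s-r,\ \min\{e,\K(\p|\q)\}\},
\]
up to logarithmic terms. To the same precision, this is optimal in the worst case for all values of the six quantities in it. The bound also holds for uncomputable environments. A second tight bound covers uncomputable agents in lower computable environments. The proofs do not use stochasticity.
\end{abstract}

\section{The Sphinx and the Gate}
A traveller comes to the gate of Thebes, where a sphinx asks him for a word. If he says her password, she opens the gate. If he says anything else, she rolls dice to decide. A traveller with dice of his own can babble at random. Suppose this gets him through with probability $w>2^{-s}$. His brother has no dice and must follow written instructions, but would be content with probability $(1-2^{-e})w$. How long must the instructions be?

By tuning her dice, the sphinx can make a password of about $s+e$ bits account for more than a $2^{-e}$ fraction of $w$. The brother then has to carry the whole password. She could also hold a conversation of any length, under any computable probabilistic rule. This gains her almost nothing.

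\begin{center}
\textit{Up to an error term, $s+e$ bits always suffice for the brother.}
\end{center}

The error consists of a logarithm and the information that the halting sequence $\Hs$ has about the sphinx. Here $\K$ is prefix complexity and $\I(x;Z)=\K(x)-\K(x|Z)$. Bounds of this kind were introduced by Epstein, first for deterministic environments \cite{Eps22} and then for probabilistic ones.

\begin{thr}[{\cite[Theorem 4]{Eps24}}]
\label{thr:old}
Suppose a computable probabilistic agent $\p$ beats a computable probabilistic environment $\q$ with probability $>2^{-s}$. Then some deterministic agent $\g$ with $\K(\g)\lel\K(\p)+2s+\I(\langle\p,\q\rangle;\Hs)$ beats $\q$ with probability $>2^{-s-1}$.
\end{thr}

Under the same hypotheses, Theorem \ref{thr:main} lowers this bound to
\[
\K(\g)\lel\I(\p;\q)+s+\I(\q;\Hs).
\]
It also gives the price of losing only a $2^{-e}$ fraction of the winning probability, which is an unspecified constant in \cite{Eps24}, and the saving from keeping $r$ coins. Theorem \ref{thr:lower} gives matching lower bounds, up to logarithmic terms. One effect they reveal is that accuracy can be paid for twice. If $\p$ is charged only for what it knows about $\q$, the worst-case cost $s+e$ becomes $e+\max\{s,e\}$.

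The closest earlier tools are the EL Theorem of Epstein and Levin \cite{Lev16}, its monotone form \cite{Eps19}, and the Extended Coding Theorem \cite{Eps15}. The change from $2s$ to $s$ alone can be derived from the monotone form and Markov's inequality, though we have not seen it stated. The main contribution here is the joint dependence on all the parameters, together with its optimality.

\section{Setup}
Logarithms are binary, $x^+=\max\{x,0\}$, and $x\lel y$ means $x<y+O(\log(y+2))$. All hidden constants depend only on the choice of universal machines. A \emph{description} is either a finite string, called a \emph{program}, or an infinite binary sequence. Let $\m(x|Z)=2^{-\K(x|Z)}$ and $\m(S)=\sum_{x\in S}\m(x)$.

We use two standard facts \cite{LV08}. The \emph{coding theorem} says that if a fixed algorithm lower computes from $Z$ a function $\nu\geq0$ with $\sum_x\nu(x)\leq1$, then $\K(x|Z)\leq-\log\nu(x)+O(1)$. The \emph{chain rule} says $\K(x,y)=\K(x)+\K(y|x,\K(x))\pm O(1)$.

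When $\alpha$ is an infinite sequence, $\I(\alpha;Z)$ denotes Levin's mutual information \cite{Lev74}, which is also the measure used in \cite{Eps24}:
\[
\I(\alpha;Z)=\log\sum_{x,y}\m(x|\alpha)\m(y|Z)2^{\K(x)+\K(y)-\K(x,y)}.
\]
The next lemma is a form of Levin's conservation of information.

\begin{lmm}
\label{lmm:cons}
Let $Z$ be $\Hs$ or $\langle\p,\Hs\rangle$, where $\p$ is any description. For every string $x$ and description $\q$, $\I(x;Z)\leq\I(\q;Z)+\K(x|\q)+O(1)$.
\end{lmm}
\begin{proof}
If $\q$ is infinite, keep only the term $(x,x)$ of the sum above. If $\q$ is a string, let $\nu(y)=\sum_{x'}\m(y)\m(x'|y)\m(x'|Z)/\m(x')$. This is lower computable from $Z$, because $\Hs$ computes $\m$. The coding theorem gives $\sum_y\m(y)\m(x'|y)=O(\m(x'))$, so $\sum_y\nu(y)=O(1)$. Hence $\nu(\q)=O(\m(\q|Z))$. Keep the term $x'=x$ and take logarithms.
\end{proof}

In a \emph{Win/No-Halt game}, the agent repeatedly sends an action in $\N$, and the environment either replies with a number or halts. A halt is a win for the agent. A \emph{history} is a finite sequence of action-reply pairs, and a \emph{play} $\pi$ is a history followed by one more action. Let $\q(\pi)$ be the probability that the environment, when fed the actions of $\pi$, gives the replies of $\pi$ and then halts.

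We identify an environment with a description $\q$ from which a fixed universal machine lower computes $\pi\mapsto\q(\pi)$. Every environment has a description, and computable and lower computable environments have programs. On this machine every string $F$ lower computes some function $F(\pi)\in[0,1]$, which need not come from an environment.

A \emph{strategy} $g$ is a partial function from histories to actions. It \emph{follows} $\pi$ if it returns the actions of $\pi$ at the successive histories of $\pi$. Put
\[
\Win(g,F)=\sum\{F(\pi):g\text{ follows }\pi\},
\]
and define $\Win(g,\q)$ likewise. The latter is the probability that $g$ wins. For a list of strategies, $\Win$ is the average over the list. An \emph{$r$-coin agent} $\g$ is a list of $2^r$ total computable strategies, one of which is selected by $r$ fair coins. Its complexity $\K(\g)$ is the least complexity of a program computing the list. A deterministic agent is a $0$-coin agent.

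We identify a \emph{probabilistic agent} with a description $\p$. Given $\p$ and an infinite tape $\omega$ of fair coins, a fixed universal machine computes a strategy $\p_\omega$, and $\Win(\p,\q)=\mathbf{E}_\omega\Win(\p_\omega,\q)$. An agent given by action probabilities takes this form by using a separate part of the tape at each history.

The lower computable semi-agents of \cite{Eps24}, which may freeze, also have programs of this form. To see this, use the usual allocation of intervals \cite{ZL70} to enumerate for each play an open set of tapes, whose measure is the probability that the semi-agent makes the actions of that play. For each reply, the sets for the possible next actions are allocated as disjoint subsets of this set. The strategy $\p_\omega$ returns the action whose set contains $\omega$. These translations change complexity and information terms by $O(1)$.

\section{Covering Without Stochasticity}
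The conclusion of \cite{Eps24} asks for a more direct proof that avoids stochasticity. In our proof, the following greedy argument takes its place. The idea of covering an enumerated family on-line comes from \cite{VV10} and from the proofs of the EL Theorem in \cite{Lev16,MSV12}.

Fix $r\in\N$. A \emph{target} is a pair $T=(F,t)$ of a string and a rational. A list $\g$ of $2^r$ strategies \emph{meets} $T$ if $\Win(\g,F)>t$. Let $P_\p(T)$ be the probability that the list $(\p_{\omega_1},\dots,\p_{\omega_{2^r}})$ meets $T$, where the tapes are independent. Meeting a target is always witnessed by finitely many plays, so $P_\p(T)$ is lower computable from $\p$, $T$ and $r$. Let
\[
P_*(T)=\sum_x\m(x)P_x(T),
\]
where $x$ ranges over all programs.

\begin{lmm}[Covering]
\label{lmm:cover}
Let $(P,Z)$ be either $(P_*,\Hs)$ or $(P_\p,\langle\p,\Hs\rangle)$. If $P(T)>2^{-b}$ and $\I(T;Z)\leq d$, with $b,d\in\N$, then $T$ is met by an $r$-coin agent of complexity at most $b+d+O(\log(b+d+r+2))$.
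\end{lmm}
\begin{proof}
A \emph{table} is an $r$-coin agent whose strategies play $0$ outside an explicitly listed finite set of histories. Given $k$ and $r$, run the following process. At first all targets are unmarked. Search for a table and a finite set of unmarked targets, all met by that table, whose total $\m$-weight exceeds $2^{-k}$. These conditions are semi-decidable. On success, output the table, mark these targets, and start a new search.

The marked sets are disjoint, so fewer than $2^k$ tables are output. Each is determined by $k$, $r$ and its position. Thus every marked target is met by a table of complexity at most $k+O(\log(k+r+2))$. Let $U$ be the set of targets that are never marked. It is decidable from $\Hs$, $k$ and $r$.

We claim that for any list of $2^r$ strategies, computable or not, the targets in $U$ that it meets weigh at most $2^{-k}$. Otherwise finitely many of them already weigh more than $2^{-k}$, and finitely many plays witness that they are met. A table that copies the list along these plays meets them all. Then the last search would succeed, which is a contradiction.

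Averaging the claim over tapes, and also over programs in the case of $P_*$, gives
\[
\sum_{T'\in U}\m(T')P(T')\leq2^{-k}.
\]
So the coding theorem applies to $2^k\m(T')P(T')$ restricted to $U$, which is lower computable from $Z$, $k$ and $r$. If $T\in U$, it gives
\[
\K(T|Z)\leq\K(T)-k+b+O(\log(k+r+2)),
\]
and therefore $k\leq b+d+O(\log(k+r+2))$. This fails for $k=b+d+C\lceil\log(b+d+r+2)\rceil$, where $C$ is a large constant. For that $k$, the target $T$ is marked.
\end{proof}

\section{Probabilistic Games}
The natural threshold $t$ is just above $(1-2^{-e})\Win(\p,\q)$. It can take $e$ bits to describe, and a random strategy may exceed it with probability only about $2^{-s-e}$. Paying for both would cost $s+2e$ bits. The next lemma avoids this. If good strategies are rare, they must exceed the mean by a wide margin, and then a coarse threshold separates them.

\begin{lmm}[Choice of Threshold]
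\label{lmm:scale}
Let $s,e\geq1$ and $r\geq0$ be integers, and put $\sigma=(s-r)^+$ and $\lambda=\log(s+e+r)$. Let $X\in[0,1]$ be a random variable with mean $w\in(2^{-s},2^{1-s}]$, and let $Y$ be the average of $2^r$ independent copies of $X$. There are $j,b\in\N$ and a rational $t$ such that
\begin{align*}
&t>(1-2^{-e})w, && t\geq2^{j-e-3}w, && \Pr(Y>t)>2^{-b},\\
&j\leq e+\sigma+O(\lambda), && b\leq j+O(\lambda), && \K(t)\leq(e-j)^++O(\lambda).
\end{align*}
\end{lmm}
\begin{proof}
Put $R=2^r$, $\delta=2^{-s-e}$ and $v=w-\delta$. Then $v>(1-2^{-e})w>0$, and
\begin{equation}
\label{eq:excess}
\int_v^\infty\Pr(Y>x)\,dx=\mathbf{E}(Y-v)^+\geq\delta.
\end{equation}
Since $2^x\leq1+x$ on $[0,1]$, we have $\mathbf{E}\,2^{RY}\leq(1+w)^R\leq2^{2Rw}$. Let $M=2w+(s+e+2)/R$. Markov's inequality gives $\Pr(Y>M)\leq\delta/4$. As $Y\leq1$, the range $x\geq M$ contributes at most $\delta/4$ to the integral.

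Let $\Delta_j=2^{j-2}\delta$, and let $\ell$ be least with $\Delta_\ell\geq M$. Since $1<M/\delta\leq(s+e+6)2^{e+\sigma}$, we have $1\leq\ell\leq e+\sigma+O(\lambda)$. Splitting the integral in Equation \ref{eq:excess} at the points $v+\Delta_0,\dots,v+\Delta_\ell$ gives
\[
\delta\leq\frac\delta4+\sum_{j=0}^{\ell-1}\Delta_j\Pr(Y>v+\Delta_j)+\frac\delta4.
\]
So some $j<\ell$ has $\Pr(Y>v+\Delta_j)\geq\delta/(2\ell\Delta_j)=2^{1-j}/\ell$.

Let $b=j+\lceil\log\ell\rceil$ and $t=\lceil v/\Delta_j\rceil\Delta_j$. Then $v\leq t<v+\Delta_j$, so $\Pr(Y>t)>2^{-b}$. Also $t\geq\Delta_j\geq2^{j-e-3}w$. Finally, $t$ is determined by $s$, $e$, $j$ and the integer $\lceil v/\Delta_j\rceil\leq\lceil2^{e+3-j}\rceil$, which gives the bound on $\K(t)$.
\end{proof}

We now prove the main theorem. The step that replaces $\K(\p)$ by $\I(\p;\q)$ adapts an argument used for finite sets in \cite{Lev16} and for deterministic environments in \cite[Theorem 16]{Eps24}. The last sentence of the theorem says that the $\sigma$ bits are needed only to the extent that they raise the winning probability. A similar exchange appears in \cite{Eps15}.

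\begin{thr}[Upper Bounds]
\label{thr:main}
Let $s,e\geq1$ and $r\geq0$ be integers, and put $\sigma=(s-r)^+$. Let $\p$ be a probabilistic agent and $\q$ a probabilistic environment with $\Win(\p,\q)>2^{-s}$. In each case below there is an $r$-coin agent $\g$ of the stated complexity with
\[
\Win(\g,\q)>(1-2^{-e})\Win(\p,\q).
\]
\begin{enumerate}
\item[(a)] If $\p$ is a program, $\q$ is any description, and $i,h,c\in\N$ satisfy $\I(\p;\q)\leq i$, $\I(\q;\Hs)\leq h$ and $\K(\p|\q)\leq c$, then
\[
\K(\g)\leq i+h+e+\max\{\sigma,\min\{e,c\}\}+O(\log(i+h+s+e+r)).
\]
\item[(b)] If $\q$ is a program, $\p$ is any description, and $u\in\N$ satisfies $\I(\q;\langle\p,\Hs\rangle)\leq u$, then
\[
\K(\g)\leq u+e+\sigma+O(\log(u+s+e+r)).
\]
\end{enumerate}
Both bounds remain true if $\sigma$ is replaced by the smaller of $\sigma$ and $\bigl(\log(\Win(\g,\q)/\Win(\p,\q))\bigr)^+$.
\end{thr}
\begin{proof}
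Let $\lambda$ be the logarithm in the error term, and let $w=\Win(\p,\q)$. Decreasing $s$ only strengthens the claim, so assume $w\leq2^{1-s}$. Apply Lemma \ref{lmm:scale} to $X=\Win(\p_\omega,\q)$ to get $j$, $b$ and $t$. It suffices to find a simple $\g$ with $\Win(\g,\q)>t$. Put $a=(e-j)^+$ and $\gamma=(j-e)^+$. Then
\begin{equation}
\label{eq:cost}
\K(t)\leq a+O(\lambda),\qquad a+b\leq e+\gamma+O(\lambda).
\end{equation}
By Lemma \ref{lmm:scale}, $\gamma\leq\sigma+O(\lambda)$, and $\gamma\leq(\log(\Win(\g,\q)/w))^++3$ whenever $\Win(\g,\q)>t$. So all claims follow once the two bounds are proved with $\gamma$ in place of $\sigma$.

\medskip\noindent\emph{Case (a).} For a program $x$, define $P_x(\q,t)$ as before, with $\q$ in place of $F$. The set
\[
S=\{x:P_x(\q,t)>2^{-b}\}
\]
contains $\p$ and is enumerable from $\q,t,b,r$. Choose $n\in\N$ with $2^{-n-1}<\m(S)\leq2^{-n}$. Since $\p\in S$, we have $n\leq\K(\p)\leq i+c$. The coding theorem, applied to $2^n\m$ restricted to $S$, gives
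\[
\K(\p|\q)\leq\K(\p)-n+\K(t,b,r,n)+O(1).
\]
Hence $n\leq i+a+O(\lambda)+O(\log(n+2))$. Together, the two bounds on $n$ give
\begin{equation}
\label{eq:n}
n\leq i+\min\{a,c\}+O(\lambda).
\end{equation}

From $\q$ we can compute programs $F_1,F_2,\dots$ for finitely supported rational functions that increase pointwise to $\q$. By monotone convergence,
\[
\lim_{\tau\to\infty}P_*(F_\tau,t)=\sum_x\m(x)P_x(\q,t)>2^{-n-b-1}.
\]
So from $\q,t,b,r,n$ a search finds a target $T=(F_\tau,t)$ with $P_*(T)>2^{-n-b-1}$. This search does not use $\p$. Thus $\K(T|\q)\leq a+O(\lambda)$, and Lemma \ref{lmm:cons} gives $\I(T;\Hs)\leq h+a+O(\lambda)$.

By Lemma \ref{lmm:cover} there is an $r$-coin agent $\g$ with $\Win(\g,\q)\geq\Win(\g,F_\tau)>t$ and
\begin{align}
\nonumber
\K(\g)&\leq n+b+h+a+O(\lambda)\\
\label{eq:a1}
&\leq i+h+e+\gamma+\min\{a,c\}+O(\lambda)\\
\label{eq:a2}
&\leq i+h+e+\max\{\gamma,\min\{e,c\}\}+O(\lambda).
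\end{align}
Equation \ref{eq:a1} uses Equations \ref{eq:cost} and \ref{eq:n}. Equation \ref{eq:a2} holds because $a\leq e$ and at least one of $a$ and $\gamma$ is zero.

\medskip\noindent\emph{Case (b).} Here $T=(\q,t)$ is itself a target, and $P_\p(T)>2^{-b}$. Lemma \ref{lmm:cons} gives $\I(T;\langle\p,\Hs\rangle)\leq u+a+O(\lambda)$. By Lemma \ref{lmm:cover} and Equation \ref{eq:cost}, some $r$-coin agent $\g$ meets $T$ and has
\[
\K(\g)\leq b+u+a+O(\lambda)\leq u+e+\gamma+O(\lambda).\qedhere
\]
\end{proof}

In the following corollaries $\q$ is any probabilistic environment, and $s,e\geq1$ are integers. Since $\I(\q;\Hs)\leq\I(\langle\p,\q\rangle;\Hs)+O(1)$, the first strengthens Theorem \ref{thr:old} and its version for uncomputable environments \cite[Theorem 5]{Eps24}.

\begin{cor}[Deterministic Agents]
\label{cor:det}
If $\p$ is a program with $\Win(\p,\q)>2^{-s}$, then some deterministic agent of complexity $\lel\K(\p)+s+e+\I(\q;\Hs)$ wins with probability $>(1-2^{-e})\Win(\p,\q)$.
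\end{cor}
\begin{proof}
Use case (a) with $r=0$, noting that $\max\{s,\min\{e,c\}\}\leq s+c$ and $\I(\p;\q)+\K(\p|\q)=\K(\p)$.
\end{proof}

The second replaces $2s$ by $s$ in \cite[Theorem 17]{Eps24}. The third extends \cite[Corollary 4]{Eps24} to probabilistic environments.

\begin{cor}[Universal Mixture]
Suppose $\sum_\p\m(\p)\Win(\p,\q)>2^{-s}$, where $\p$ ranges over the lower computable semi-agents. Then some deterministic agent of complexity $\lel s+e+\I(\q;\Hs)$ wins with probability $>(1-2^{-e})2^{-s}$.
\end{cor}
\begin{proof}
The mixture is one fixed lower computable semi-agent. Apply Corollary \ref{cor:det} to it.
\end{proof}

\begin{cor}[Many Winners]
Suppose $2^m$ programs of complexity at most $n$ each win against $\q$ with probability $>2^{-s}$. Then some deterministic agent of complexity $\lel n-m+s+\I(\q;\Hs)$ wins with probability $>2^{-s-1}$.
\end{cor}
\begin{proof}
One of the programs has $\K(\p|\q)\geq m$, and so $\I(\p;\q)\leq n-m$. Use case (a) with $e=1$ and $r=0$.
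\end{proof}

\section{Revisiting Thebes}
Two sphinxes show that Theorem \ref{thr:main} is tight. The first is the one from the opening story, combined with Levin's example of a set whose members share a random prefix and end in an incompressible suffix \cite{Lev16}. The second keeps changing her password as she discovers short programs, and each time she raises the reward slightly. Her own description then tells little about the changing part of her final password.

\begin{thr}[Lower Bounds]
\label{thr:lower}
Let $i,h,c,r\geq0$ and $s,e\geq1$ be integers, and put $\lambda=\log(i+h+c+r+s+e)$. There are programs for a computable probabilistic agent $\p$ and a computable probabilistic environment $\q$ such that $\Win(\p,\q)>2^{-s}$,
\[
\I(\p;\q)\leq i+O(\lambda),\qquad\I(\q;\Hs)\leq h+O(\lambda),\qquad\K(\p|\q)\leq c+O(\lambda),
\]
and every $r$-coin agent $\g$ with $\Win(\g,\q)\geq(1-2^{-e})\Win(\p,\q)$ has
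\[
\K(\g)\geq i+h+e+\max\{s-r,\min\{e,c\}\}-O(\lambda).
\]
\end{thr}
\begin{proof}
Put $\epsilon=2^{-e}$, and call an $r$-coin agent \emph{successful} if it wins with probability at least $(1-\epsilon)\Win(\p,\q)$. We first describe what the two constructions have in common.

Only the first action matters. Let $0=f_0\leq f_1\leq\dots\leq1$ be uniformly computable rational functions on $\N$ with limit $f$. After a first action $x$, the environment halts in round $\tau\geq1$ with conditional probability
\[
\frac{f_\tau(x)-f_{\tau-1}(x)}{1-f_{\tau-1}(x)},
\]
where $0/0=1$, and otherwise replies $0$. This environment is computable, and $x$ wins with probability $f(x)$. We call $f(x)$ the \emph{reward} of $x$.

The \emph{opening} of an $r$-coin agent $\g$ is the list of its $2^r$ first actions. It has complexity at most $\K(\g)+O(\lambda)$. Each construction chooses integers $n$ and $k$, both $O(i+h+s+e)$, and shows that the opening of a successful agent has complexity at least $k$.

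Given $k$, enumerate without repetition the strings $x_1,\dots,x_N$ of complexity less than $k$. Then $N<2^k$, and $N$ is computable from $k$ and $\Hs$. From $N$ and $k$ one can find a string outside the list, so
\begin{equation}
\label{eq:N}
\K(N)\geq k-O(\lambda).
\end{equation}
Put $L=k+r+e+2$. Read each action below $2^{n+L}$ as a pair $(z,y)$ of an $n$-bit \emph{password} and an $L$-bit \emph{tag}. Strings $x_j$ that do not encode lists of $2^r$ actions are treated as containing no actions. For $m\leq N$, let $Y_m$ be the set of tags that occur in none of $x_1,\dots,x_m$. It can be computed from $m$ and the parameters. It contains at least a $1-2^{k+r-L}=1-\epsilon/4$ fraction of all tags.

In both constructions, the program $\q$ is a fixed text into which we write the six parameters, a number $A<2^h$, and a string $v\in\{0,1\}^n$ satisfying
\begin{equation}
\label{eq:v}
\K(v|\Hs)\geq n-1.
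\end{equation}
Fewer than $2^{n-1}$ strings violate Equation \ref{eq:v}. We have $\K(\q)\leq n+h+O(\lambda)$ and $\K(\q|\Hs)\geq n-O(1)$. Hence $\I(\q;\Hs)\leq h+O(\lambda)$.

\medskip\noindent\emph{The first sphinx: $s-r\geq\min\{e,c\}$.} Put
\[
n=i+s+e,\qquad\beta=n-r-1\geq0,\qquad k=h+\beta.
\]
Let $A=\lfloor N/2^\beta\rfloor$ and $m=A2^\beta$. The late strings $x_{m+1},\dots,x_N$ contain fewer than $2^{\beta+r}=2^{n-1}$ passwords. Choose a password $v$ that is not among these and satisfies Equation \ref{eq:v}. The actions $(v,y)$ with $y\in Y_m$ get reward $1$. All other actions get reward $\rho=(1-\epsilon)2^{-s}$.

The agent $\p$ knows the first $i+2$ bits of $v$. It chooses the other $s+e-2$ bits and the tag uniformly. So $\K(\p)\leq i+O(\lambda)$ and $\K(\p|\q)=O(\lambda)$, which gives the two required bounds on $\p$. Also
\[
\Win(\p,\q)\geq\rho+(1-\rho)(1-\epsilon/4)2^{2-s-e}>\rho+\epsilon2^{-s}=2^{-s}.
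\]
A successful agent therefore wins with probability $>\rho$, so its opening contains some $(v,y)$ with $y\in Y_m$. Because of $y$, the opening is not among $x_1,\dots,x_m$. Because of $v$, it is not a late string. Its complexity is thus at least $k=i+h+e+s-r-1$.

\medskip\noindent\emph{The second sphinx: $s-r<\min\{e,c\}$.} Put
\[
e'=(e-3)^+,\quad c'=\min\{e',c\},\quad\beta=i+c',\quad n=\beta+2,\quad k=h+e'+\beta.
\]
Split the $k$ binary digits of $N$ into blocks $A,B,C$ of lengths $h,e',\beta$, so that $N=(A2^{e'}+B)2^\beta+C$. For each \emph{level} $\ell$ with $0\leq\ell<2^{e'}$, let
\[
m_\ell=(A2^{e'}+\ell)2^\beta,\qquad z_\ell=v\oplus(\ell\bmod2^{c'}),
\]
where the residue is written with $n$ bits and $v$ is chosen next. Note that $m_\ell\leq N$ exactly when $\ell\leq B$.

Say that a list of $2^r$ actions \emph{favors} a password if at least $3/8$ of its entries use it. A list favors at most two passwords. So the late strings $x_{m_B+1},\dots,x_N$ favor fewer than $2^{\beta+1}=2^{n-1}$ passwords in total. The map $v\mapsto z_B$ is a bijection. We can therefore choose $v$ satisfying Equation \ref{eq:v} such that no late string favors $z_B$.

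Rewards start at $0$. When the enumeration has produced $m_\ell$ strings, the sphinx raises the reward of each $(z_\ell,y)$ with $y\in Y_{m_\ell}$ to $3/4+2\epsilon\ell$. This rule needs only $v$, $A$ and the parameters. The last level reached is $B$. Call $(z_B,y)$ with $y\in Y_{m_B}$ a \emph{top action}. Top actions have reward $W=3/4+2\epsilon B\leq1$. Every other action has reward $0$ or at most $W-2\epsilon$, and so at most $(1-2\epsilon)W$.

The program $\p$ contains $z_B$ and plays it with a uniform tag. Thus
\[
\Win(\p,\q)\geq(1-\epsilon/4)W\geq21/32>2^{-s}.
\]
We have $\K(\p)\leq n+O(\lambda)$ and $\K(\p|\q)\leq c'+O(\lambda)$. To bound $\I(\p;\q)$, we show that the second estimate is tight:
\begin{align}
\label{eq:l1}
k+n-O(\lambda)&\leq\K(N,v)\\
\label{eq:l2}
&\leq n+(k-c')+\K(\p|\q)+O(\lambda).
\end{align}
Equation \ref{eq:l1} follows from the chain rule and Equations \ref{eq:N} and \ref{eq:v}, since $N$ and $\K(N)$ are computable from $k$ and $\Hs$. For Equation \ref{eq:l2}, suppose we are given $v$ and all digits of $N$ except the last $c'$ digits of $B$. With the parameters, these determine $\q$. A further $\K(\p|\q)$ bits give $\p$, and hence $z_B$. The missing digits are read from $z_B\oplus v$. It follows that $\K(\p|\q)\geq c'-O(\lambda)$, and so
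\[
\I(\p;\q)\leq n-c'+O(\lambda)=i+O(\lambda).
\]

Finally, let $\theta$ be the fraction of top actions in the opening of a successful agent $\g$. Then
\[
1-2\epsilon(1-\theta)\geq\Win(\g,\q)/W\geq(1-\epsilon)(1-\epsilon/4)\geq1-5\epsilon/4,
\]
so $\theta\geq3/8$. The opening contains a tag from $Y_{m_B}$, so it is not among $x_1,\dots,x_{m_B}$. It favors $z_B$, so it is not a late string. Its complexity is thus at least $k\geq i+h+e+\min\{e,c\}-6$.
\end{proof}

Theorem \ref{thr:lower} matches case (a) of Theorem \ref{thr:main}. When $c=0$, the examples have $\K(\p)\leq i+O(\lambda)$, and therefore
\[
\I(\q;\langle\p,\Hs\rangle)\leq\I(\q;\Hs)+\K(\p)+O(1)\leq i+h+O(\lambda).
\]
So they also match case (b) and Corollary \ref{cor:det}. Taking $i=h=c=r=0$ and $s=1$ shows that some loss of winning probability is unavoidable in Theorem \ref{thr:old}.

\begin{cor}[No Lossless Derandomization]
For every $e\geq2$ there are computable $\p$ and $\q$ with $\Win(\p,\q)>1/2$ and $\K(\p)+\I(\langle\p,\q\rangle;\Hs)=O(\log e)$, such that every deterministic agent that wins at least as often as $\p$ has complexity at least $e-O(\log e)$.
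\end{cor}
\begin{proof}
Use the parameters above. Lemma \ref{lmm:cons} gives $\I(\langle\p,\q\rangle;\Hs)\leq\I(\q;\Hs)+\K(\p)+O(1)=O(\log e)$.
\end{proof}

\section{Conclusion}
Theorems \ref{thr:main} and \ref{thr:lower} determine, up to logarithmic terms, the worst-case cost of derandomizing a Win/No-Halt game in terms of the winning probability, the permitted loss, the number of coins kept, and the information terms above. In the worst case, coins can replace the $s$ bits that come from a small winning probability, and none of the other bits.

Three questions remain. We have not determined the logarithmic term. Theorem \ref{thr:main} needs at least one of the two players to have a finite program, and we do not know the right bound when neither has one. Finally, the second sphinx plays games of unbounded length, and we do not know whether the term $\min\{e,c\}$ is needed when the numbers of rounds and actions are bounded and the bounds are given in the environment's program.

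\end{document}
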